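\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathtools}
\usepackage[vlined,ruled]{algorithm2e}

\def\expt{\mathbb{E}}
\def\prob{\mathbb{P}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{On the Price of Replacing a Player in Distributed\\ Multi-player Multiarmed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multi-player multiarmed bandit (MAB) problem in which the players can neither communicate nor detect collisions, and in which both the environment and the team change abruptly. In $T$ rounds there are $\Upsilon$ breakpoints, and at $\Lambda$ of them some players are replaced, without notice, by newcomers who have no data. For any fixed numbers $N>M\ge2$ of arms and players, and with no assumption on the gaps between the arms, we prove that the minimax group regret is
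\[
\sqrt{\Upsilon T}+\Lambda^{1/4}\Upsilon^{1/8}T^{5/8}
\]
up to logarithmic factors. Communicating players pay only the first term. In particular, one replacement raises the minimax regret of the stationary problem from $T^{1/2}$ to $T^{5/8}$. Moreover, every policy that is near-optimal for a permanent team can be driven to almost linear regret by one replacement. The upper bound is attained by a new algorithm, Sliding-Window Graded Agreement (SW-GA).
\end{abstract}

\section{Introduction}

Robots or radios that share resources without exchanging messages have only their common environment to coordinate on. Over a long deployment this environment changes, and so does the team: a robot is swapped for a spare, or a sensor reboots. The newcomer can be given the program of its predecessor, but it does not have the predecessor's experience, and its teammates do not know that it is new. This paper determines what such changes cost.

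The multi-player MAB problem~\cite{AVW,LZ,AMTS,survey} is the standard model of this kind of coordination. In each round, $M$ players select among $N$ arms, and players who select the same arm earn nothing. We work in the version in which each player observes a sample of its arm whether or not it collides. No action of one player then affects what another sees, so even implicit signaling is impossible.

Wei and Srivastava~\cite{WS} studied this version with $O(T^\nu)$ abrupt changes of the mean rewards. Their sliding-window algorithms have regret $O(T^{(1+\nu)/2}\ln T)$ when all means are separated by a fixed gap. This is the exponent of the single-player problem~\cite{ACFS,GM,AGO}. A sliding window also suggests a second kind of robustness. One window after its arrival, a newcomer knows as much as its teammates, so one might expect a replacement to cost no more than a change of the means.

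Without a fixed gap, the players need not agree on the best arms. For a stationary environment and a permanent team, Bubeck and Budzinski~\cite{BB} and Bubeck, Budzinski and Sellke~\cite{BBS} nevertheless obtained regret $O(\sqrt{T\ln T})$, so that silence costs nothing in the minimax exponent. Liu and Sellke~\cite{LS} showed that it does restrict gap-dependent guarantees. These algorithms rely on all players having comparable amounts of data. Changing teams are treated in~\cite{RSS,BP,HD}, in models where a collision is announced or erases the observed reward, so that a newcomer can find out which arms are in use. The recent $\sqrt T$-type bound for adversarial rewards~\cite{Gan} also belongs to a model in which collisions affect the observations.

We show that a replacement is in general polynomially more expensive than a change of the means. There are three contributions. First, we design the SW-GA algorithm, which handles both kinds of change without any gap assumption. Second, we prove a matching lower bound, which identifies the minimax regret for all numbers of breakpoints and replacements (Theorem~\ref{thm:main}). Silent teams thus have a larger minimax exponent than communicating ones. Third, we find the tradeoff between efficiency and robustness: a policy that guarantees regret $R\le T^{5/8}$ to a permanent team can lose about $T^{5/2}/R^3$ after a single replacement (Theorem~\ref{thm:fragile}), and SW-GA attains this curve.

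Section~\ref{sec:background} states the problem and recalls a method for assigning arms. Section~\ref{sec:alg} presents and analyzes SW-GA, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:rates} illustrates the rates, and Section~\ref{sec:conclusion} concludes.

\section{Background \& Problem Description}\label{sec:background}

\subsection{The multi-player MAB problem with replacements}

Let $N>M\ge2$ and $T\ge3$. In round $t\in\until T$, player $k\in\until M$ selects an arm $s_k(t)\in\until N$ and observes only $Y_{k,s_k(t)}(t)$. Here $Y_{k,i}(t)\in[0,1]$ has mean $\mu_i(t)$. The arrays $Y(t)$ are independent across rounds and independent of the randomness of the players. Within a round their entries may be arbitrarily dependent. This covers the common samples of~\cite{WS,BBS} and the independent samples of~\cite{LS}.

Write $z_{(1)}\ge\dots\ge z_{(N)}$ for the sorted entries of a vector $z$, and let $O(t)$ be the set of arms selected by exactly one player. The expected cumulative group regret is
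\[
R=\sum_{t=1}^T\expt\Big[\sum_{j=1}^M\mu_{(j)}(t)-\sum_{i\in O(t)}\mu_i(t)\Big].
\]

As in~\cite{WS}, the players know their indices and the time. As in~\cite{BBS,LS}, they share a random seed. They may also use private randomness. When player $k$ is \emph{replaced} at round $\tau\ge2$, its memory is erased just before that round. The successor knows $k$, the time and the seed, and the other players are not informed. The \emph{age} of a player is the number of rounds it has played before the current one.

Round $\tau$ is a \emph{breakpoint} if $\tau=1$, if $\mu(\tau)\neq\mu(\tau-1)$, or if some players are replaced at $\tau$. An environment fixes the laws of the arrays $Y(t)$ and the replacements before the seed is drawn. For integers $0\le\Lambda<\Upsilon\le T$, let $\mathcal C(T,\Upsilon,\Lambda)$ be the class of environments with at most $\Upsilon$ breakpoints, at most $\Lambda$ of which involve replacements. We study
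\[
R^*(T,\Upsilon,\Lambda)=\inf_{\text{policies}}\ \sup_{\mathcal C(T,\Upsilon,\Lambda)}R .
\]
We write $x\lesssim y$ if $x\le(N\ln T)^Cy$ for an absolute constant $C$.

\subsection{Assigning arms from a partial ranking}\label{sec:tree}

We use a variant of the tree of partial rankings in~\cite{BBS}, together with the assignment rule from that paper. Our tree comes from randomly shifted grids, a device also used in replicable learning~\cite{ILPS}.

Let $1=h_0\ge h_1\ge\dots\ge h_G$ be integer powers of two. Let $U$ be uniform on $[0,1]$ and part of the seed. The grids $\Gamma_j=U+h_j\mathbb Z$ are nested, and for fixed $y$ and $a\geq 0$,
\begin{equation}\label{eq:grid}
\prob(\dist(y,\Gamma_j)\le a)\le 2a/h_j .
\end{equation}
Each grid divides the line into half-open cells. For $z\in[0,1]^N$ and $j\ge1$, let $B_j(z)$ be the set of arms $i$ such that $z_i$ lies in the same cell of $\Gamma_j$ as $z_{(M)}$. Let $A_j(z)$ be the set of arms in higher cells. A \emph{node} of depth $d$ is a sequence
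\[
v_d(z)=\big((A_1(z),B_1(z)),\dots,(A_d(z),B_d(z))\big),
\]
and its ancestors are its prefixes. The \emph{region} of a node $v$ of depth $d$ is $\mathcal Z(v)=\{z: v_d(z)=v\}$. Two nodes whose regions meet lie on one branch.

Let $(A(v),B(v))$ be the last pair of $v$. At the root, $A=\emptyset$ and $B=\until N$. We always have $|A|<M\le|A\cup B|$. Along a branch, $A$ grows, while $B$ and $A\cup B$ shrink.

Given an ordering $\pi(1),\dots,\pi(N)$ of the arms, each node $v$ places $M$ arms in seats $1,\dots,M$. The seated arms are those of $A(v)$ and the first $M-|A(v)|$ arms of $B(v)$ in the order $\pi$. At the root, seat $j$ holds $\pi(j)$. At any other node, arms that were also seated at the parent keep their seats. The others fill the vacated seats in increasing order.

\begin{lemma}\label{lem:seats}
For every node $v$, the following hold.
\begin{itemize}
\item[(i)] Each arm of $A(v)$ has the same seat at $v$ and at all descendants of $v$.
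\item[(ii)] Players with distinct seats, each of whom uses $v$ or its parent, obtain distinct arms.
\item[(iii)] If $\pi(1)\in B(v)$, then seat $1$ holds $\pi(1)$ at $v$.
\item[(iv)] If $\pi(N)\notin A(v)\cup B(v)$, then $\pi(N)$ is not seated at $v$, at its ancestors, or at its descendants.
\end{itemize}
\end{lemma}
\begin{proof}
Claims (i) and (ii) hold because an arm that stays seated keeps its seat. In (iii), $\pi(1)$ is the first arm of $B(u)$ for every ancestor $u$, so it is never unseated. Claim (iv) is clear for $v$ and its descendants. For an ancestor $u$ we have $\pi(N)\notin A(u)$. If $\pi(N)\in B(u)$, then $|A(u)\cup B(u)|\ge M+1$, so the last arm of $B(u)$ is left out.
\end{proof}

\section{The SW-GA Algorithm in a Changing Environment with a Changing Team}\label{sec:alg}

By Lemma~\ref{lem:seats}, players avoid collisions if they stay on one edge of the tree. This section shows how to achieve this when their data may be outdated and of unequal length.

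\subsection{The SW-GA algorithm}

Let $\varepsilon=\sqrt{\Upsilon/T}$. The algorithm has a parameter $\rho\in[\varepsilon,\sqrt\varepsilon]$, and we set $r=\rho^2/\varepsilon\in[\rho,1]$. Let $J\le D\le H$ be the least positive integers with $2^{-J}\le r$, $2^{-D}\le\rho$ and $2^{-H}\le\varepsilon$. The tree has depth $G=J+1$, with
\[
h_j=2^{-j}\quad(j\le J),\qquad h_G=2^{-D}.
\]
The mesh is halved until it reaches $r$, and then drops to $\rho$ along a single edge. A newcomer who reaches depth $J$ is therefore compatible with teammates who know far more.

\emph{Windows.} For each \emph{level} $\ell\in\{0,\dots,H\}$, let $\theta_\ell=2^{-\ell}$ and $a_\ell=(4G+2)\theta_\ell$. For $\ell\ge1$, define the sampling frequency and the window length
\[
f_\ell=\frac{\min\{1,\rho/\theta_\ell\}}{H},\quad
w_\ell=\Big\lceil\frac{3N^3\ln(2N^2HT^2)}{f_\ell\theta_\ell^2}\Big\rceil .
\]
Revisiting clearly inferior arms less often is in the spirit of~\cite{AGO}. The lengths $w_\ell$ increase with $\ell$. Put $W_\ell=w_1+\dots+w_\ell$ and $\lambda(n)=\max\{\ell\le H:W_\ell\le n\}$, with $W_0=0$. A player of age $n$ \emph{holds} the levels $0,\dots,\lambda(n)$. Since $n+1\le W_{\lambda(n)+1}$ whenever $\lambda(n)<H$, we have
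\begin{align}
\theta_{\lambda(n)}&\lesssim\varepsilon+\frac1{\varepsilon(n+1)}&&\text{for all }n,\label{eq:acc1}\\
\theta_{\lambda(n)}&\lesssim\frac1{\rho(n+1)}&&\text{if }\lambda(n)<D.\label{eq:acc2}
\end{align}

\emph{Requests.} Let $g_i(z)=\max\{z_{(M)}-z_i,0\}$. The accuracy to which arm $i$ must be known is measured by
\[
\phi_i(z)=\min\Big\{g_i(z),\min_{1\le j\le G}\max\{\dist(z_i,\Gamma_j),\,g_i(z)-h_j\}\Big\}.
\]
For $K\subseteq[0,1]^N$, define
\[
\mathcal N_\ell(K)=\{i:\phi_i(z)\le4a_\ell\text{ for some }z\in K\}.
\]
This set grows with $K$. For each level $\ell$ that it holds and each \emph{grade} $\gamma\in\{-G,\dots,G\}$, player $k$ keeps a possibly empty box $K^{k,\ell}_\gamma(t)$, defined below. It \emph{requests} arm $i$ at level $\ell\ge1$ in round $t$ if it holds level $\ell-1$ and $i\in\mathcal N_\ell(K^{k,\ell-1}_G(t))$.

\emph{Estimates.} The seed gives round $t$ a label $m_t$, equal to $\ell\ge1$ with probability $f_\ell$ and to $0$ otherwise. For an arm $i$ requested at level $\ell$, let
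\[
X_i^{k,\ell}(t)=\frac{\mathbf 1_{\{m_t=\ell,\,s_k(t)=i\}}\,Y_{k,i}(t)}{\prob(m_t=\ell,\,s_k(t)=i\mid\mathcal F_{t-1})},
\]
where $\mathcal F_{t-1}$ is generated by $U$ and the first $t-1$ rounds. The player can compute the denominator from its own data and Algorithm~\ref{alg}. For other arms, let $X_i^{k,\ell}(t)=0$. Denote the averages of $X_i^{k,\ell}(s)$ and $\mu_i(s)$ over $t-w_\ell\le s<t$ by $x_i^{k,\ell}(t)$ and $\bar\mu_i^\ell(t)$.

\emph{Boxes.} Set $K^{k,0}_\gamma(t)=[0,1]^N$. For $\ell\ge1$, let
\begin{equation}\label{eq:V}
V^{k,\ell}_\gamma(t)=\bigcap_{t-w_\ell\le s<t}\mathcal N_\ell\big(K^{k,\ell-1}_{-\gamma}(s)\big).
\end{equation}
The box $K^{k,\ell}_\gamma(t)$ consists of all $z\in K^{k,\ell-1}_\gamma(t)$ such that
\begin{equation}\label{eq:K}
|z_i-x_i^{k,\ell}(t)|\le(2G+2\gamma+1)\theta_\ell\quad\forall i\in V^{k,\ell}_\gamma(t).
\end{equation}
Intersecting intervals from several windows is a classical method of adaptive estimation~\cite{GN}, and grades are borrowed from distributed agreement~\cite{FM}. The reversed sign in~\eqref{eq:V} is what makes them work together. A higher grade uses wider intervals and is also stricter about which data it accepts, so it uses only data that the teammates have collected too.

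\emph{Choice of a node.} Player $k$ \emph{certifies} a node $v$ at grade $\gamma\in\until G$ if, for some level $\ell$ that it holds,
\begin{equation}\label{eq:cert}
K^{k,\ell}_{-\gamma}(t)\neq\emptyset\quad\text{and}\quad K^{k,\ell}_\gamma(t)\subseteq\mathcal Z(v).
\end{equation}
For nodes of depth at most $J$, only levels $\ell\le D$ may be used. A node of depth $d$ is \emph{admissible} if, for each $j\in\until d$, its prefix of depth $j$ is certified at grade $d-j+1$. The root is always admissible. The player uses its deepest admissible node, as specified in Algorithm~\ref{alg}.

\begin{algorithm}[t]
{\footnotesize
\textbf{Input:} $T$, $\Upsilon$, $\rho$, index $k$, seed\;
\For{each round $t$ in which the player is present}{
Read from the seed, independently, the label $m_t$, a uniform ordering $\pi$ of the arms, and a uniform $c\in\until M$\;
Update the boxes by \eqref{eq:V} and \eqref{eq:K}\;
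Let $v$ be the deepest admissible node\;
Take seat $q=\operatorname{mod}(k+c,M)+1$\;
\eIf{$q=1$, $\pi(1)\in B(v)$, $\pi(N)\notin A(v)\cup B(v)$, $m_t\geq 1$, and $\pi(N)$ is requested at level $m_t$}
{\emph{Probe}: select arm $\pi(N)$\;}
{Select the arm in seat $q$ at node $v$\;}
}
\caption{\textit{The SW-GA Algorithm}}\label{alg}}
\end{algorithm}

\subsection{Analysis of SW-GA}

We first show that the boxes of different players interleave, however the means vary. We omit $t$ when it is clear.

\begin{lemma}\label{lem:inter}
The boxes of each player increase with the grade. Moreover, there is an event $\mathcal E$ of probability at least $1-1/T$ on which, in every round and for all players $k,k'$ holding level $\ell$,
\begin{align}
&|x_i^{k,\ell}-\bar\mu_i^\ell|\le\theta_\ell&&\text{if $\ell\geq1$ and }i\in\textstyle\bigcup_\gamma V^{k,\ell}_\gamma,\label{eq:conc}\\
&K^{k,\ell}_\gamma\subseteq K^{k',\ell}_{\gamma+1}&&\text{if }-G\le\gamma<G.\label{eq:inter}
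\end{align}
\end{lemma}
\begin{proof}
\textbf{Step 1:} Suppose that the boxes of level $\ell-1$ increase with $\gamma$. Then $V^{k,\ell}_\gamma$ decreases with $\gamma$, so the boxes of level $\ell$ increase with $\gamma$. This proves the first claim by induction. It follows that each arm of $V^{k,\ell}_\gamma(t)$ was requested at level $\ell$ throughout the window.

\noindent\textbf{Step 2:} Given $\mathcal F_{t-1}$ and $m_t=\ell$, a requested arm $i$ is selected with probability at least $N^{-3}$. To see this, let $v$ be the node of the player.
\begin{itemize}
\item If $i\in A(v)$, it suffices to take the seat that holds $i$. By Lemma~\ref{lem:seats}(iii), that seat does not probe.
\item If $i\in B(v)$, it suffices that $q=1$, $\pi(1)=i$ and $\pi(N)\in A(v)\cup B(v)$. This is possible because $M\ge2$.
\item Otherwise, it suffices that $q=1$, $\pi(1)\in B(v)$ and $\pi(N)=i$.
\end{itemize}

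\noindent\textbf{Step 3:} Consider $X_i^{k,\ell}(s)-\mu_i(s)$ when $i$ is requested, and $0$ otherwise. These are martingale differences whose absolute values and conditional variances are at most $b=N^3/f_\ell$. By Freedman's inequality~\cite{Freedman}, a sum of $w$ of them exceeds $w\theta$ in absolute value with probability at most
\[
2\exp\Big(-\frac{w^2\theta^2}{2wb+2bw\theta/3}\Big)\le2e^{-w\theta^2/(3b)}\qquad(\theta\le1).
\]
A union bound over $k,i,\ell,t$ gives $\mathcal E$ and~\eqref{eq:conc}.

\noindent\textbf{Step 4:} We prove~\eqref{eq:inter} by induction on $\ell$, the case $\ell=0$ being trivial. Both players held level $\ell-1$ throughout the window. Hence $K^{k',\ell-1}_{-\gamma-1}(s)\subseteq K^{k,\ell-1}_{-\gamma}(s)$ for all $s$ in it, and $V^{k',\ell}_{\gamma+1}\subseteq V^{k,\ell}_\gamma$. For $i\in V^{k',\ell}_{\gamma+1}$, the two estimates differ by at most $2\theta_\ell$, which is the difference between the two radii in~\eqref{eq:K}. So every point of $K^{k,\ell}_\gamma$ satisfies all the constraints that define $K^{k',\ell}_{\gamma+1}$.
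\end{proof}

\begin{lemma}\label{lem:coll}
On $\mathcal E$, all nodes certified by any players in round $t$ lie on one branch. Let $n$ be the smallest age in round $t$ and let $\ell=\lambda(n)$. On $\mathcal E$, there is no collision in round $t$ if any of the following holds:
\begin{itemize}
\item[(a)] all players have the same age;
\item[(b)] $\ell\ge D$;
\item[(c)] $\ell\ge1$ and $\dist(\bar\mu_i^\ell(t),\Gamma_J)>a_\ell$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1:} Let $k$ certify $v$ at grade $\gamma$ with level $m$, and let $k'$ certify $v'$ at grade $\gamma'$ with level $m'\ge m$. The nonempty box $K^{k',m'}_{-\gamma'}$ lies in $\mathcal Z(v')$. By Lemma~\ref{lem:inter}, it also satisfies
\[
K^{k',m'}_{-\gamma'}\subseteq K^{k',m}_{-\gamma'}\subseteq K^{k,m}_\gamma\subseteq\mathcal Z(v).
\]
Thus $v$ and $v'$ lie on one branch. For $k=k'$ this does not need $\mathcal E$, so the deepest admissible node is always unique.

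\noindent\textbf{Step 2:} We claim that if a player certifies a node $v$ of depth at most $J$, then it can do so, at the same grade, with a level that every player holds. This is immediate in cases (a) and (b).

In case (c), let player $k$ certify $v$ at grade $\gamma$ with a level $m>\ell$. The sets in~\eqref{eq:V} decrease with the level, because the windows grow while the boxes and the thresholds $4a_\ell$ shrink. So if $i\notin V^{k,\ell}_\gamma$, the boxes $K^{k,\ell}_\gamma$ and $K^{k,m}_\gamma$ have the same $i$-th side. If $i\in V^{k,\ell}_\gamma$, the $i$-th side of $K^{k,\ell}_\gamma$ is within $a_\ell$ of $\bar\mu_i^\ell$, and therefore lies in a single cell of $\Gamma_J$.

The box $K^{k,m}_\gamma$ is a nonempty subset of $K^{k,\ell}_\gamma$. Hence each $z\in K^{k,\ell}_\gamma$ has its coordinates in the same cells of $\Gamma_J$ as some point of $K^{k,m}_\gamma\subseteq\mathcal Z(v)$. These cells determine $v_J(z)$, so $K^{k,\ell}_\gamma\subseteq\mathcal Z(v)$. Also, $K^{k,\ell}_{-\gamma}\supseteq K^{k,m}_{-\gamma}\ne\emptyset$. This proves the claim.

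\noindent\textbf{Step 3:} By Step 2 and~\eqref{eq:inter}, a node of depth at most $J$ that one player certifies at grade $\gamma\ge2$ is certified by all players at grade $\gamma-1$. Consequently, if a node is admissible for one player, its parent is admissible for all. With Step 1, this places all players on one edge. Lemma~\ref{lem:seats}(ii) excludes collisions among players who do not probe. At most one player probes, and by Lemma~\ref{lem:seats}(iv) its arm is free.
\end{proof}

We next show that the boxes recover after a breakpoint.

\begin{lemma}\label{lem:acc}
Let $\tau$ be the last breakpoint up to round $t$. Let $\mu=\mu(t)$ and $\ell\le\lambda(t-\tau)$. On $\mathcal E$, every player $k$ has $\mu\in K^{k,\ell}_{-G}(t)$, and every $z\in K^{k,\ell}_G(t)$ satisfies the following:
\begin{itemize}
\item[(i)] $|z_i-\mu_i|\le\max\{a_\ell,\phi_i(\mu)/2\}$ for all $i$;
\item[(ii)] $\phi_i(\mu)\le2\phi_i(z)+4a_\ell$ for all $i$;
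\item[(iii)] $v_d(z)=v_d(\mu)$ if $\dist(\mu_i,\Gamma_d)>a_\ell$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
The windows of levels $1,\dots,\ell$ start no earlier than $\tau$, so~\eqref{eq:conc} gives $\mu\in K^{k,\ell}_{-G}(t)$. For the same reason, $\mu\in K^{k,m-1}_{-G}(s)$ whenever $1\le m\le\ell$ and $t-w_m\le s<t$. Thus $\phi_i(\mu)\le4a_m$ implies $i\in V^{k,m}_G(t)$, and then $|z_i-\mu_i|\le a_m$.

If $\phi_i(\mu)\le4a_m$ for all $1\le m\le\ell$, we obtain $|z_i-\mu_i|\le a_\ell$. Otherwise, take the least $m$ for which this fails. Then $|z_i-\mu_i|\le a_{m-1}=2a_m<\phi_i(\mu)/2$. At level $0$ we have used $a_0>1$. This proves (i).

The $M$ best arms have $\phi_i(\mu)=0$, so (i) gives $z_{(M)}\ge\mu_{(M)}-a_\ell$. The definition of $\phi_i$ now yields
\[
\phi_i(\mu)\le\phi_i(z)+|z_i-\mu_i|+a_\ell\le\phi_i(z)+\tfrac12\phi_i(\mu)+2a_\ell,
\]
which is (ii).

For (iii), fix $1\le j\le d$. By (i), the hypothesis and the definition of $\phi_i$,
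\[
|z_i-\mu_i|<\max\{\dist(\mu_i,\Gamma_j),\,g_i(\mu)-h_j\}.
\]
So either $z_i$ and $\mu_i$ share a cell of $\Gamma_j$, or both are below $\mu_{(M)}-h_j$ and hence below the cell of $\mu_{(M)}$. It follows that $A_j(z)=A_j(\mu)$ and $B_j(z)=B_j(\mu)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\rho\in[\varepsilon,\sqrt\varepsilon]$ and every environment in $\mathcal C(T,\Upsilon,\Lambda)$, the regret of SW-GA satisfies
\[
R\lesssim\rho T+\Lambda\varepsilon/\rho^3 .
\]
With probability at least $1-1/T$, collisions occur only during the first $W_D\lesssim\rho^{-2}$ rounds of a successor.
\end{theorem}
\begin{proof}
The last claim follows from Lemma~\ref{lem:coll}(a) and (b). The complement of $\mathcal E$ contributes at most $M$ to the regret, so we work on $\mathcal E$.

\noindent\textbf{Step 1 (collisions):} By Lemma~\ref{lem:coll}, a collision requires that the youngest player is a successor whose age $n$ has $\lambda(n)<D$, and that (c) fails. The averages $\bar\mu_i^\ell(t)$ do not depend on $U$. By~\eqref{eq:grid} and~\eqref{eq:acc2}, (c) fails with probability at most
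\[
2Na_{\lambda(n)}/h_J\lesssim\frac1{r\rho(n+1)}.
\]
Each replacement round accounts for each age $n$ at most once. Rounds with collisions therefore contribute $\lesssim\Lambda/(r\rho)=\Lambda\varepsilon/\rho^3$.

\noindent\textbf{Step 2 (unresolved rankings):} Fix a round $t$, let $\tau$ and $\mu$ be as in Lemma~\ref{lem:acc}, and let $\ell=\lambda(t-\tau)$. Put $\ell_j=\min\{\ell,D\}$ for $j\le J$, and $\ell_G=\ell$. Let $d\geq0$ be the largest depth such that $\dist(\mu_i,\Gamma_j)>a_{\ell_j}$ for all $i$ and all $1\le j\le d$.

By Lemma~\ref{lem:acc}, every player certifies $v_1(\mu),\dots,v_d(\mu)$ at all grades. So every player uses $v_d(\mu)$ or a descendant of it. By Lemma~\ref{lem:seats}(i) and (iii), every arm of $A(v_d(\mu))$ is selected. If there is no collision, all the other selected arms, except a probed one, lie in $B(v_d(\mu))$. The means in that set differ by at most $h_d$. The regret of the round is then at most $Mh_d$, plus $g_i(\mu)$ if arm $i$ is probed. By~\eqref{eq:grid},
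\[
\expt[h_d]\le h_G+\sum_{j=1}^Gh_{j-1}\frac{2Na_{\ell_j}}{h_j}\lesssim\rho+\frac r\rho\,\theta_\ell .
\]

\noindent\textbf{Step 3 (probes):} Suppose that $m_t=m$ and player $k$ probes arm $i$. Let $m'=\min\{m-1,\ell\}$. Some $z\in K^{k,m-1}_G\subseteq K^{k,m'}_G$ has $\phi_i(z)\le4a_m\le2a_{m'}$. By Lemma~\ref{lem:acc}(ii), $\phi_i(\mu)\le b:=8a_{m'}$. The definition of $\phi_i$ gives
\[
g_i(\mu)\le b+\sum_{i'=1}^N\sum_{j=1}^Gh_j\mathbf 1_{\{\dist(\mu_{i'},\Gamma_j)\le b\}} .
\]
The label $m_t$ is independent of $U$, so the right side has conditional mean at most $(1+2NG)b\lesssim\theta_m+\theta_\ell$. As $\sum_mf_m\theta_m\le\rho$, probes cost $\lesssim\rho+\theta_\ell$ in round $t$.

\noindent\textbf{Step 4:} We sum the bounds of Steps 2 and 3 over $t$. By~\eqref{eq:acc1} and $r/\rho=\rho/\varepsilon\geq1$, the total is
\[
\lesssim\rho T+\frac\rho\varepsilon\Big(\varepsilon T+\frac\Upsilon\varepsilon\Big)=3\rho T .
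\]
Adding the bound of Step 1 completes the proof.
\end{proof}

\begin{remark}[\bit{Communicating players}]\label{rem:comm}
Suppose that player $1$ announces its node in each round and everyone uses it. Then there are no collisions, and Lemmas~\ref{lem:inter} and~\ref{lem:acc} and Steps 2--4 above remain valid. Taking $\rho=\varepsilon$ gives $R\lesssim\sqrt{\Upsilon T}$ for every $\Lambda$.
\end{remark}

\section{Lower Bounds in a Changing Environment with a Changing Team}\label{sec:lower}

We start from the topological obstruction of~\cite{BB,LS}: two players cannot follow the best two of three arms around a loop without exchanging arms somewhere. A permanent team can make the exchange in a very narrow zone by using the third arm as a buffer. We show that newcomers make such a buffer expensive at every width.

\subsection{A family of hard environments}\label{sec:family}

All samples in this section are independent Bernoulli variables. Consider a block of $L$ rounds with constant means. Here we put $\varepsilon=L^{-1/2}$, choose $w\in[\varepsilon,\varepsilon^{2/3}]$, and set $r=4w^2/\varepsilon$. If $L$ is at least an absolute constant $L_0$, then
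\begin{equation}\label{eq:scales}
4w\le r\le1/10,\qquad rw\le4\varepsilon .
\end{equation}

There are $M-2$ \emph{strong} arms of mean $1$ and $N-M-1$ \emph{null} arms of mean $0$. The means of arms $1,2,3$ form a point $x$ on the boundary of the triangle with vertices $(\frac12,\frac12,\frac12)+re_i$, $i=1,2,3$. We measure length along this loop in the maximum norm. For example, the edge from vertex $1$ to vertex $2$ is parametrized by
\[
(\mu_1,\mu_2,\mu_3)=(\tfrac12+r-x,\ \tfrac12+x,\ \tfrac12),\qquad0\le x\le r .
\]
Let $g(x)$ be the distance to the nearest vertex. Then $\mu_{(M+1)}=\frac12$ and $\mu_{(M)}=\frac12+g(x)$. If $S$ is a set of $M$ best arms, the regret of a round equals
\begin{equation}\label{eq:decomp}
\sum_{i\in S\setminus O}\!\big(\mu_i-\tfrac12\big)+\sum_{i\in O\setminus S}\!\big(\tfrac12-\mu_i\big)+\frac{M-|O|}2 ,
\end{equation}
and all the terms are nonnegative. In particular, a collision costs at least $1$ and using a null arm costs at least $\frac12$.

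Fix the seed, the environment before the block, and a round $t$ among the last $\lceil L/2\rceil$ rounds of the block. Given $x$, the players act independently. Let $q(x)$ be the expected regret of round $t$ if none of the players who begin the block is replaced during it. Let $q_{k,n}(x)$ be the expected regret if player $k$ alone is replaced at round $t-n$. The laws of the other players' actions are the same in both cases. Define
\[
\alpha=\oint\frac{q(x)\,dx}{\max\{g(x),w\}},\qquad
\beta=\sum_{k=1}^M\sum_{n=0}^{\lfloor L/2\rfloor}\oint q_{k,n}(x)\,dx .
\]

Suppose that a player has taken at most $n$ samples in the block. Changing $x$ to $x'$ changes the law of its action by at most
\begin{equation}\label{eq:lip}
2\sqrt n\,|x-x'|
\end{equation}
in total variation. Indeed, the varying means lie in $[0.5,0.6]$, so each sample contributes at most $|x-x'|^2/0.24$ to the Kullback--Leibler divergence. The chain rule and Pinsker's inequality give~\eqref{eq:lip}.

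\subsection{Analysis of the hard environments}

\begin{lemma}\label{lem:core}
There is $c>0$, depending only on $N$, such that every policy has $\alpha\ge cw$ or $\beta\ge c/w$.
\end{lemma}
\begin{proof}
Let $\eta=1/20$ and $\delta=\eta/(3M)$. Suppose that $\alpha<cw$ and $\beta<c/w$, where $c$ is small enough for the steps below. Except in Step 3, we consider the team without replacement.

\noindent\textbf{Step 1 (owners):} By~\eqref{eq:lip}, the probability of any event about the actions in round $t$ is a $(2M/\varepsilon)$-Lipschitz function of $x$. If such a function reaches $\delta$ on an arc of length at least $\varepsilon$, its integral over the arc is at least $\delta^2\varepsilon/(8M)$.

Let $F(x)$ be the probability that there is a collision, a null arm is used, or a strong arm is unused. By~\eqref{eq:decomp}, $F\le2q$. By~\eqref{eq:scales}, $\oint F\le r\alpha\le4c\varepsilon$. Hence $F<\delta$ everywhere.

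Let $\mathcal I_i$ be the arc of points within $2w$ of vertex $i$. Let $F_i(x)$ be the probability that $i\notin O$. On $\mathcal I_i$ we have $F_i\le2q/r$, so $\int_{\mathcal I_i}F_i\le4w\alpha/r\le c\varepsilon$. Hence $F_i<\delta$ on $\mathcal I_i$.

Now suppose that an arm belongs to $O$ with probability at least $1-\delta$. Some player selects it with probability at least $(1-\delta)/M$. By independence, the probability that any other player selects it is at most $2M\delta$. So the first player selects it with probability at least $1-\eta$, and we call this player its \emph{owner}. The owner is unique, and by continuity it is constant along any arc on which the hypothesis holds. A player owns at most one arm at each $x$.

The strong arms therefore have $M-2$ fixed owners on the whole loop. Let $P(x)$ and $Q(x)$ be the laws of the actions of the two remaining players. Since $F<\delta$, each of these laws puts mass at most $\delta/(1-\eta)\le\eta$ outside $\{1,2,3\}$, and
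\begin{equation}\label{eq:nocoll}
\textstyle\sum_iP_i(x)Q_i(x)\le\eta\quad\text{for all }x .
\end{equation}
For each $i\in\{1,2,3\}$, one of these two players owns arm $i$ on $\mathcal I_i$. Two of the three owners must coincide. After relabeling, $P_1\ge1-\eta$ on $\mathcal I_1$ and $P_2\ge1-\eta$ on $\mathcal I_2$.

\noindent\textbf{Step 2 (a balanced interval):} From now on we work on the edge from vertex $1$ to vertex $2$. For an interval $I$, let $P_i[I]$ and $Q_i[I]$ denote averages over $I$. Call $I$ \emph{balanced} if
\[
P_1[I]=\tfrac12,\qquad P_3[I]\le\eta,\qquad Q_3[I]\le\eta .
\]
Slide an interval of length $w$ from $[w,2w]$ to $[r-2w,r-w]$. At some position $I_0$ we have $P_1[I_0]=\frac12$. Selecting arm $3$ costs at least $g(x)$, and $g\ge w$ on $I_0$. Hence $P_3[I_0]$ and $Q_3[I_0]$ are at most $\alpha/w\le\eta$, and $I_0$ is balanced.

\noindent\textbf{Step 3 (room for a newcomer):} We show that every interval $I$ of length $a\in[\eta\varepsilon/4,w]$ satisfies
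\begin{equation}\label{eq:omit}
\min_{i\le3}P_i[I]\le\eta\quad\text{and}\quad\min_{i\le3}Q_i[I]\le\eta .
\end{equation}
Let $k$ be the player with law $Q$, and put $n_a=\min\{(4Na)^{-2},L/2\}$. Then $1/n_a\le Ca^2$ with $C=\max\{16N^2,32/\eta^2\}$. There are at least $n_a$ integers $n\in[0,n_a]$, so one of them has
\[
\int_Iq_{k,n}\le\beta/n_a\le Cca .
\]

By~\eqref{eq:lip}, the law of the action of a successor of age $n$ varies by at most $1/(2N)$ on $I$. So it selects some fixed arm $i$ with probability at least $1/(2N)$ throughout $I$. If $i$ is null, then $q_{k,n}\ge1/(4N)$ on $I$. The same holds if $i$ is strong, because of collisions with its owner. If $i\le3$, then $q_{k,n}\ge P_i/(2N)$. In every case,
\[
\int_Iq_{k,n}\ge\frac a{4N}\min_{i\le3}P_i[I].
\]
This proves the first inequality in~\eqref{eq:omit} when $4NCc\le\eta$. Replacing the other player proves the second.

\noindent\textbf{Step 4 (bisection):} Let $I\subseteq I_0$ be balanced and longer than $\eta\varepsilon/2$. The averages of $P_1$ on its two halves have mean $\frac12$. By continuity, some subinterval $I'$ of half the length has $P_1[I']=\frac12$. On it, $P_3[I']\le2\eta$ and $Q_3[I']\le2\eta$, so $P_2[I']\ge\frac12-3\eta$. By~\eqref{eq:nocoll},
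\[
P_1\le P_1Q_1+(1-Q_1)\le Q_2+Q_3+2\eta ,
\]
and likewise $P_2\le Q_1+Q_3+2\eta$. Thus $Q_1[I']$ and $Q_2[I']$ are at least $\frac12-7\eta>\eta$. Both minima in~\eqref{eq:omit} for $I'$ must therefore be attained at $i=3$. So $I'$ is balanced.

Repeating this gives a balanced interval $I$ of length at most $\eta\varepsilon/2$. By~\eqref{eq:lip}, $P$ varies by at most $\eta$ on $I$, so $P_1,P_2\ge\frac12-3\eta$ throughout $I$. The average of $P_1Q_1+P_2Q_2$ on $I$ is then at least $(\frac12-3\eta)(1-2\eta)>\eta$. This contradicts~\eqref{eq:nocoll}.
\end{proof}

To apply the lemma, we draw $x$ with density
\begin{equation}\label{eq:prior}
\frac1{Z\max\{g(x),w\}}\ge\frac1{Zr},\qquad Z=6\Big(1+\ln\frac r{2w}\Big).
\end{equation}
Note that $Z=O(\ln L)$. Below, $c_1,c_2,\dots$ are positive constants that depend only on $N$.

\begin{theorem}\label{thm:fragile}
Let $T$ be sufficiently large in terms of $N$, and let $\sqrt T\le R_0\le T^{5/8}$. Suppose that a policy has regret at most $R_0$ whenever the means are constant and nobody is replaced. Then, in some environment with constant means and at most one replacement of one player, its regret is at least
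\[
\frac{c_1T^{5/2}}{R_0^3\ln^4T}.
\]
\end{theorem}
\begin{proof}
Use a single block with $L=T$. Let $R_1$ be the supremum of the regret over the environments in the conclusion. Draw $x$ from~\eqref{eq:prior}. For $R_1$, also replace a uniformly chosen player at a uniformly chosen round, where round $1$ means no replacement. Summing over the last $\lceil T/2\rceil$ rounds and averaging over the seed, we get
\[
R_0\ge\sum_t\frac{\expt[\alpha]}Z,\qquad R_1\ge\sum_t\frac{\expt[\beta]}{MTZr}.
\]
Lemma~\ref{lem:core} gives $\alpha/w+w\beta\ge c$ for each seed and round. Since $r=4w^2\sqrt T$, there is $c_2\le1$ such that
\[
\frac{R_0}{wT}+w^3\sqrt T\,R_1\ge\frac{c_2}{\ln T}.
\]
Choose $w=2R_0\ln T/(c_2T)$, which lies in $[T^{-1/2},T^{-1/3}]$ for large $T$. The first term is then half of the right side, and the claim follows.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm:main}
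For all $N>M\ge2$, $T\geq 3$ and $0\le\Lambda<\Upsilon\le T$,
\[
\frac{c_3\,\Phi}{\ln T}\le R^*(T,\Upsilon,\Lambda)\lesssim\Phi,
\]
where $\Phi=\sqrt{\Upsilon T}+\Lambda^{1/4}\Upsilon^{1/8}T^{5/8}$.
\end{theorem}
\begin{proof}
\textbf{Step 1 (upper bound):} Let $\varepsilon=\sqrt{\Upsilon/T}$ and $\rho=\max\{\varepsilon,(\Lambda\varepsilon/T)^{1/4}\}$. Since $\Lambda/T\le\varepsilon^2$, we have $\rho\le\varepsilon^{3/4}\le\sqrt\varepsilon$. Also, $\Lambda\varepsilon/\rho^3\le\rho T\le\Phi$. Theorem~\ref{thm:upper} gives the claim.

\noindent\textbf{Step 2 (the first term):} This is the standard two-point argument. Use $\Upsilon$ blocks of length $L=\lfloor T/\Upsilon\rfloor$. Here and below, leftover rounds keep the last means. There are $M-1$ strong arms and $N-M-1$ null arms. In each block, the other two arms have means $\frac12$ and $\frac12+y$ in a fresh random order, where $y=1/(10M\sqrt L)$.

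As in~\eqref{eq:lip}, the laws of the joint action under the two orders differ by at most $1/5$. Every joint action costs at least $y$ under one of the orders. Each round of each block thus costs at least $2y/5$ on average, and $R^*\ge c_4\sqrt{\Upsilon T}$.

\noindent\textbf{Step 3 (the second term):} Let $\Lambda\ge1$, and put
\begin{gather*}
B=\lfloor\Upsilon/2\rfloor,\quad L=\lfloor T/B\rfloor,\quad\Lambda'=\min\{\Lambda,B\},\\
\varepsilon=L^{-1/2},\quad w=(\Lambda'\varepsilon/T)^{1/4}.
\end{gather*}
Up to absolute constants, $\varepsilon T$ and $wT$ are the two terms of $\Phi$. Since $\Lambda'/T\le1/L$, we have $w\le\varepsilon^{3/4}\le\varepsilon^{2/3}$. If $w<\varepsilon$ or $L<L_0$, then $w=O(\varepsilon)$ and Step 2 suffices. Otherwise, the construction of Section~\ref{sec:family} applies.

Form $\Lambda'$ groups, each of $m=\lfloor B/\Lambda'\rfloor$ consecutive blocks. Draw $x$ from~\eqref{eq:prior} independently in each block. Independently in each group, make no replacement with probability $\frac12$. Otherwise, replace a uniformly chosen player at a uniformly chosen round of the group. There are at most $B+\Lambda'\le\Upsilon$ breakpoints, so every resulting environment lies in $\mathcal C(T,\Upsilon,\Lambda)$.

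Fix a round among the last $\lceil L/2\rceil$ of a block. Condition on the seed, the means in the other blocks, and the replacements in the other groups. Define $\alpha$ and $\beta$ with no replacement in the earlier blocks of the current group. Using~\eqref{eq:prior}, Lemma~\ref{lem:core} and $mL\le T/\Lambda'$, the conditional expected regret of the round is at least
\[
\frac\alpha{2Z}+\frac\beta{2MmLZr}\ge\frac{c_5}{\ln T}\min\Big\{w,\frac{\Lambda'\varepsilon}{Tw^3}\Big\}=\frac{c_5w}{\ln T}.
\]
There are at least $\Lambda'mL/2\ge T/8$ such rounds. Hence $R^*\ge c_5wT/(8\ln T)$, and with Step 2 this completes the proof.
\end{proof}

\begin{remark}[\bit{Efficiency against robustness}]
By Theorem~\ref{thm:fragile}, any policy whose stationary regret is $\sqrt T$ up to logarithms, including that of~\cite{BBS}, has worst-case regret $T$ up to logarithms after one replacement. This holds however the successor is programmed. So no policy is optimal for both $\Lambda=0$ and $\Lambda=1$, and prior knowledge of $\Lambda$ cannot be dispensed with. The tradeoff is tight up to logarithms: Theorem~\ref{thm:upper} with $\Upsilon=2$ and $\rho=\sqrt2R_0/T$ gives regret $\lesssim R_0$ without a replacement, and $\lesssim T^{5/2}/R_0^3$ with one.
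\end{remark}

\section{Illustration of the Rates}\label{sec:rates}

Let $\Upsilon$ and $\Lambda\ge1$ grow like $T^\nu$ and $T^\kappa$, where $0\le\kappa\le\nu<1$. By Theorem~\ref{thm:main}, the minimax exponent is
\[
\max\Big\{\frac{1+\nu}2,\ \frac{5+\nu+2\kappa}8\Big\}.
\]
The exponent $(1+\nu)/2$ of~\cite{WS} remains attainable without a gap assumption when the team is permanent. With replacements, it remains attainable if and only if $\kappa\le(3\nu-1)/2$. In particular, a single replacement changes the exponent whenever $\nu<1/3$. The table gives the exponents, rounded to three decimals, for $\nu=0$ and for the values of $\nu$ simulated in~\cite{WS}. By Remark~\ref{rem:comm}, communicating players attain the column $\Lambda=0$ in all cases.

\begin{center}
\begin{tabular}{c|ccc}
$\nu$ & $\Lambda=0$ & $\Lambda=1$ & $\Lambda=\Upsilon-1$\\\hline
$0$ & $0.500$ & $0.625$ & $0.625$\\
$0.15$ & $0.575$ & $0.644$ & $0.681$\\
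$0.30$ & $0.650$ & $0.663$ & $0.738$\\
$0.45$ & $0.725$ & $0.725$ & $0.794$
\end{tabular}
\end{center}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We determined, up to logarithmic factors, the minimax regret of a silent team when both the mean rewards and the players change abruptly. The two kinds of change have different prices. A change of the means leaves all players equally uninformed, and they can recover together at the centralized rate. A replacement leaves them unequally informed, and this raises the exponent of the regret.

Three questions remain open. Our lower bounds use independent sensing noise, and we do not know whether the rate improves when colliding players are guaranteed to see the same sample. SW-GA uses a shared seed, which may or may not be necessary. Finally, we have not optimized the dependence on $N$ and $M$.

\end{document}
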